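# Nonminimizing Limits of Momentum, Adaptive, and Limited-Memory Subgradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent counterexamples show that the plain subgradient method with bounded noise can converge to a nonminimizing point of a semialgebraic function for an open set of linear tilts. We extend this failure to three families of methods with memory. One explicit coercive Lipschitz semialgebraic function on the plane traps every time-invariant linear method whose kernel has unit mass and finite first absolute moment. It also traps a family of diagonally scaled methods that includes Adam with fixed hyperparameters and a positive stabilizer. In dimension $n+1$, an analogous function traps every rule that steps along a convex combination of the last $n$ noisy subgradients, however the weights are chosen.

In each case the open set of tilts and the positive error tolerance depend on the parameters of the method. For vanishing nonsummable steps with $\alpha_{k+1}/\alpha_k\to1$, all runs from a half-space converge at rate $\Theta(\alpha_k)$ to a point that is not limiting-critical. The errors may be adversarial. The oracle must resolve ties in one maximum by selecting a single piece. The objective can be made piecewise affine if it may depend on the parameters, and for that objective the memory bound $n$ cannot be raised to $n+1$.

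## 1 Introduction

For smooth Morse functions, noise that excites every direction keeps stochastic gradient descent away from saddle points [14]. Bianchi, Hachem, and Schechtman [2] and Davis, Drusvyatskiy, and Jiang [5] (DDJ) extended this to definable functions that are weakly convex or subdifferentially regular. For almost every linear tilt, bounded runs of the noisy subgradient method then converge to local minimizers. DDJ conjectured that regularity is unnecessary.

Three planar examples refute that conjecture for bounded noise: the piecewise-affine example of [13], and the semialgebraic examples of Li and Hu [11] and Li [10]. All three concern the memoryless recursion. Each proof follows the iterates, divided by the step size, through a short list of regions: two envelopes in [13], a two-cycle in [11], and a four-cycle in [10]. These lists are specific to the recursion, and [13, Section 8.4] explicitly leaves out momentum and adaptive preconditioning. One might hope that averaging or rescaling the subgradients breaks such patterns and restores the generic guarantee.

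We show that it does not, by an argument that needs no description of the orbit. It uses only that the method keeps oscillating across a sharp valley.

**Contributions.**

- *One planar objective for many methods.* The function
$$|x|+\sqrt{x^2+y^2}+3-3\min\{y_+,1\}$$
traps the linear and adaptive families of Section 2.2. These include heavy-ball and Nesterov momentum in buffer form, Adam, RMSProp, and Lion, in the parameter ranges of Proposition 2.1. The bad tilts and the error tolerance depend on the method, but the function does not.
- *Arbitrary weights.* In dimension $n+1$, no choice of convex weights on the last $n$ subgradients escapes, even if the weights are chosen with knowledge of the objective. On our piecewise-affine objective, $n+1$ subgradients can escape.
- *Unbounded basins and general steps.* The basin contains a half-space, and the steps may be any vanishing nonsummable sequence with ratios tending to one.
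- *Limits that are nearly maxima.* After a modification of the objective, and from a smaller open basin, every direction outside an arbitrarily narrow cone is a descent direction at the limit.

**Organization.** Section 2 defines the methods and states the theorem. Section 3 studies the objective, Section 4 the response of the methods, and Section 5 the trap. Section 6 completes the proof. Section 7 states further consequences, and Section 8 compares the result with earlier work. Appendix A treats the named algorithms and proves the consequences.

## 2 Setup and main result

### 2.1 Runs and step sizes

Points of $\mathbb R^n\times\mathbb R$ are written $z=(x,y)$, and other vectors $G=(G^x,G^y)$. Vector norms are Euclidean, and $s_+=\max\{s,0\}$. We use the standard Fréchet, limiting, and Clarke subdifferentials $\widehat\partial,\partial,\partial_{\rm c}$ [16]. For a locally Lipschitz $f$, put $f_v=f-\langle v,\cdot\rangle$.

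A *run* on $f$ with tilt $v$ and errors $\nu_k$ is a sequence satisfying
$$G_k=w_k-v+\nu_k,\qquad w_k\in\partial_{\rm c}f(z_k),\qquad z_{k+1}=z_k-\alpha_kd_k. \tag{2.1}$$
The method forms the direction $d_k$ from the *inputs* $G_0,\dots,G_k$. The plain method has $d_k=G_k$. The steps satisfy
$$\alpha_k>0,\qquad \alpha_{k+1}/\alpha_k\to1,\qquad \sum_k\alpha_k=\infty. \tag{2.2}$$

Call an input *admissible* if $\|G_k\|\le3$ and, when $n=1$, also $|G_k^x|\ge1/2$. The proof will show that all inputs of our runs are admissible.

### 2.2 Three families of methods

Let $\theta\in(0,1/2]$. For a summable real kernel $(h_j)_{j\ge0}$ with $\sum_jh_j=1$, put
$$m_k=\sum_{j=0}^kh_jG_{k-j}.$$

**(L) Linear methods** ($n=1$). Here $d_k=m_k$ and $\sum_jj|h_j|<\infty$. The kernel may change sign.

**(A) Adaptive methods** ($n=1$). Here $h_j\ge0$ and $h_0>0$. For each coordinate $c\in\{x,y\}$,
$$d_k^c=m_k^c/s_k^c,\qquad \theta|m_k^c|\le s_k^c\le1/\theta,$$
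with $0/0=0$. In addition, either $h_j>0$ for all $j$, or $s_{k+1}^y\ge\theta s_k^y$ for all $k$. The inequalities are required only while all inputs so far are admissible.

**(W) Methods with arbitrary weights** (any $n\ge1$). Here $d_k=\sum_{j=0}^k\lambda_{k,j}G_{k-j}$, where
$$\lambda_{k,j}\ge0,\qquad \theta\le\sum_j\lambda_{k,j}\le1,\qquad \sum_{j\ge J}\lambda_{k,j}\le\tau_J\quad(J\ge1).$$
The sequence $(\tau_J)$ tends to zero, and $\tau_n\le\theta/(16n)$.

The *parameters* of the three families are $h$, $(h,\theta)$, and $(n,\theta,\tau)$, respectively. Within these constraints, the scalings and weights are arbitrary.

**Proposition 2.1 (Named methods).** *The following hold for methods without weight decay.*

1. *Families (L) and (A) contain heavy-ball momentum, $h_j=(1-\beta)\beta^j$, for every $\beta\in[0,1)$. They also contain Nesterov momentum, for which $h_0=1-\beta^2$ and $h_j=(1-\beta)\beta^{j+1}$ for $j\ge1$. Family (L) contains the optimistic method, $h=(2,-1,0,\dots)$, and every fixed delay.*
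2. *Family (A) contains Adam, RMSProp, and AMSGrad with $\beta_1,\beta_2\in[0,1)$ and stabilizer $\delta>0$. If $\beta_1^2<\beta_2$, one value of $\theta$ serves for all $\delta\in[0,1]$.*
3. *Family (A) contains Signum, Lion, and normalized momentum, with momentum parameters in $(0,1)$.*
4. *Family (W) contains every rule that takes convex combinations of the last $n$ inputs. For each $\bar\beta<1$ and all large $n$, it contains $d_k=\beta_kd_{k-1}+(1-\beta_k)G_k$ with $d_{-1}=0$ and arbitrary $\beta_k\in[0,\bar\beta]$.*

The verification is in Appendix A.1.

### 2.3 A common counterexample

Let $e_0,\dots,e_n\in\mathbb R^n$ be unit vectors with $\langle e_i,e_j\rangle=-1/n$ for $i\ne j$. They sum to zero, and their convex hull is the regular simplex
$$\Delta=\{x:\langle e_i,x\rangle\ge-1/n\text{ for all }i\}.$$
Put $p(x)=\max_i\langle e_i,x\rangle$. Since $\Delta$ contains the ball of radius $1/n$, we have $\|x\|/n\le p(x)\le\|x\|$. For $n=1$, $p(x)=|x|$.

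Let $\chi(y)=3-3\min\{y_+,1\}$. For $\kappa\in(0,1]$, define
$$F(z)=p(x)+\|z\|+\chi(y),\qquad F^\kappa(z)=p(x)+q_\kappa(z)+\chi(y), \tag{2.3}$$
where
$$q_\kappa(z)=\max\{|y|,\ \kappa p(x)+(1-\kappa^2)|y|\}.$$
Both objectives are globally Lipschitz and semialgebraic, and $F^\kappa$ is piecewise affine. We write $f=p+q+\chi$ for either one.

On $\{y<0\}$ the function $f$ is convex, with subdifferential $(\partial p(x)\times\{0\})+\partial q(z)$. A run uses a *facet oracle* if, whenever $y_k<0$,
$$w_k=(e_{i_k},0)+u_k,\qquad \langle e_{i_k},x_k\rangle=p(x_k),\qquad u_k\in\partial q(z_k). \tag{2.4}$$
This restricts the oracle only at ties in the maximum defining $p$. In the plane, ties occur only when $x_k=0$.

**Theorem 2.2 (Trapping of methods with memory).** *Fix one of the families (L), (A), (W) and its parameters. There are $\xi\in\mathbb R^n$ and $\kappa_0\in(0,1]$ such that, for each $\kappa\in(0,\kappa_0]$, there are $\mu,M,K>0$ with the following property. Put*
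$$U=\{v:\ \|v^x-\xi\|<\mu,\ \ \mu<1+v^y<2\mu\}. \tag{2.5}$$
*For every step sequence satisfying (2.2) there is $Y>0$ such that every run of the family on $f\in\{F,F^\kappa\}$ with a facet oracle and*
$$v\in U,\qquad y_0\le-Y,\qquad \sup_k\|\nu_k\|\le\mu/2$$
*satisfies*
$$y_k\le-M\alpha_k\ \text{ for all }k,\qquad \|z_k\|\le K\alpha_k\ \text{ for all large }k. \tag{2.6}$$
*In particular, $z_k\to0$ if $\alpha_k\to0$.*

*The functions $f$ and $f_v$, $v\in U$, are nonnegative and coercive. The origin is Clarke-critical for $f_v$, but the only limiting-critical point is the global minimizer $(0,1)$, and $f_v(0)>\min f_v+1$.*

One may take $\xi=0$ in family (W). The same is true in (L) and (A) if $\sum_jh_j\zeta^j$ has no zero on the unit circle, as for heavy ball, Nesterov, and Adam. For other kernels, all but finitely many $\xi\in[-1/4,1/4]$ work. Multiplying all steps by a constant multiplies $Y$ by the same constant.

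**Corollary 2.3 (Failure of generic convergence).** *Fix a family and its parameters, and let $\kappa,\mu,U$ be as above.*

1. *Use steps $(k+1)^{-\gamma}$ with $0<\gamma\le1$, and iid noise uniform on the ball of radius $\mu/2$. For a fixed Borel Clarke selection, every run with $v\in U$ and $y_0\le-Y$ converges to the origin. Hence bounded runs do not converge to local minimizers for almost every tilt.*
2. *In family (A), and in family (W) with $\tau_n=0$, the same holds for any steps with $c_1(k+1)^{-\gamma}\le\alpha_k\le c_2(k+1)^{-\gamma}$, where $0<c_1\le c_2$. The constants and $U$ then depend also on $c_1/c_2$.*
3. *In family (L) with $h_0\ne0$, Theorem 2.2 holds almost surely for every measurable Clarke choice $w_k$ made before $\nu_k$ is drawn. This requires that $x_0\ne0$ and that the conditional laws of the $\nu_k$ be absolutely continuous.*

**Proof strategy.** Along the negative $y$-axis, $f_v$ decreases toward the origin with slope of order $\mu$. The valley also becomes narrower there: a displacement $x$ across it contributes about $\|x\|^2/y^2$ to $\partial_yF$, which pushes the iterate back. Each method must regularly make displacements comparable to $\alpha_k$. When $|y|$ is a fixed large multiple of $\alpha_k$ and $\mu$ is small, the resulting push is stronger than the slope. We choose the multiple to exceed any overshoot of the method. Much farther out the slope is stronger, so the iterates approach the origin as the steps shrink.

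## 3 Geometry of the objective

We first record what the oracle returns in the lower half-space, and then locate the critical points.

**Lemma 3.1 (Subgradient bounds).** *Let $\kappa\in(0,1]$, $q\in\{\|\cdot\|,q_\kappa\}$, $y<0$, $t=\|x\|/|y|$, and $u\in\partial q(z)$. Then*
$$\langle u^x,x\rangle\ge0,\qquad \|u^x\|\le\min\{1,t\},\qquad 0\le1+u^y\le\min\{1,t^2\}.$$
*If $t>n\kappa$, then $1+u^y\ge\kappa^2/4$.*

*Proof.* For the Euclidean norm, $u=z/\|z\|$, so $\|u^x\|=t/\sqrt{1+t^2}$ and
$$1+u^y=1-\frac1{\sqrt{1+t^2}}=\frac{t^2}{1+t^2+\sqrt{1+t^2}}.$$
This expression increases with $t$ and is at least $\kappa^2/4$ at $t=\kappa$.

For $q_\kappa$, we have $u=(0,-1)+s(\kappa a,\kappa^2)$ with $a\in\partial p(x)$ and $s\in[0,1]$. If $s>0$, then $p(x)\ge\kappa|y|$ and hence $t\ge\kappa$. If $t>n\kappa$, then $p(x)>\kappa|y|$ and hence $s=1$. The bounds follow. $\square$

Suppose now that $\|\xi\|\le1/(4n)$, $\mu\le1/(6n)$, $v\in U$, and $\|\nu_k\|\le\mu/2$. Then
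$$\|v^x\|+\|\nu_k\|\le\frac1{2n}. \tag{3.1}$$
For $y_k<0$, write $t_k=\|x_k\|/|y_k|$. A facet oracle gives
$$\|G_k^x-e_{i_k}+\xi\|\le t_k+\tfrac32\mu,\qquad -3\mu\le G_k^y-(1+u_k^y)\le-\tfrac12\mu. \tag{3.2}$$
Moreover $\|G_k^x\|\le5/2$ and $|G_k^y|\le1$. For $n=1$, Lemma 3.1 gives $|e_{i_k}+u_k^x|\ge1$, so $|G_k^x|\ge1/2$. Thus *every input obtained in the open lower half-space is admissible*.

**Proposition 3.2 (Critical points).** *Let $f\in\{F,F^\kappa\}$, $\|v^x\|\le1/(2n)$, and $0<1+v^y\le\kappa^2/4$. Then the assertions in the last paragraph of Theorem 2.2 hold.*

*Proof.* Since $q\ge|y|$ and $\chi\ge0$,
$$f_v(z)\ge\frac{\|x\|}{2n}+(1-|v^y|)|y|.$$
This bound also holds for $v=0$, and it gives nonnegativity and coercivity.

Let $w\in\widehat\partial f(x,y)$. If $x\ne0$, then $f(sx,y)\le f(x,y)-(1-s)p(x)$ for $s\in[0,1]$. Hence $\langle w^x,x\rangle\ge p(x)$, and so $\|w^x\|\ge1/n$.

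If $x=0$, then $w^y$ is a Fréchet subgradient of $|y|+\chi(y)$. This function has slope $-1$ on $(-\infty,0)$, slope $-2$ on $(0,1)$, and slope $1$ on $(1,\infty)$. It has no Fréchet subgradient at $0$.

Thus, at all points other than $(0,1)$, the Fréchet subgradients of $f$ stay a fixed positive distance from $v$. No such point is limiting-critical for $f_v$. By coercivity, $(0,1)$ is the global minimizer. Also
$$f_v(0,s)=f_v(0)-(2+v^y)s\qquad(0\le s\le1),$$
and $2+v^y>1$.

In the lower half-space, $\partial_{\rm c}f$ is constant along rays from the origin. Its graph is closed, so all these subgradients belong to $\partial_{\rm c}f(0)$. The point $(0,-1)$ contributes $\Delta\times\{-1\}$. The point $(2ne_i,-1)$ contributes $((1+a)e_i,-1+b)$, where $a\ge0$ and $b\ge\kappa^2/4$ do not depend on $i$. The convex hull of these vectors contains $\Delta\times[-1,-1+\kappa^2/4]$, and therefore contains $v$. $\square$

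## 4 Response of the three families

Throughout this section, all inputs up to the last index considered are admissible. Constants do not depend on the run, the steps, or $\kappa$. We set $G_l=0$ for $l<0$, and $\theta=1/2$ in family (L).

### 4.1 Persistent inputs produce motion

**Lemma 4.1 (Speed and persistence).** *There is $D\ge1$ with $\|d_k\|\le D$. For every $b>0$ there is an integer $T(b)\ge1$ with the following property. Let $\omega$ be a unit vector of the form $(\omega^x,0)$ or $(0,\pm1)$. If $\langle\omega,G_l\rangle\ge b$ on an interval $I$ of $T(b)$ indices, then $\sum_{l\in I}\langle\omega,d_l\rangle\ge2$.*

*Proof.* Take $D=3\|h\|_1$, $2/\theta$, or $3$ in the respective families.

In (L), shifting a sum of inputs by $j$ changes it by at most $6j$ in norm. Hence, for every interval $I$,
$$\Big\|\sum_{l\in I}(d_l-G_l)\Big\|\le6\sum_jj|h_j|. \tag{4.1}$$
This gives the claim for large $T(b)$.

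In (A), choose $J$ with $(b+3)\sum_{j\ge J}h_j\le b/2$. After the first $J$ indices of $I$, we have $\langle\omega,m_l\rangle\ge b/2$. Here $\omega$ is a signed coordinate vector, so $\langle\omega,d_l\rangle\ge\theta b/2$. In (W), the same bound holds if $(b+3)\tau_J\le\theta b/2$. In both cases the sum is at least $(|I|-J)\theta b/2-JD$, which exceeds $2$ for large $|I|$. $\square$

### 4.2 A fixed kernel cannot cancel the oscillation

Some kernels annihilate a two-valued sequence. For example, $(1/2,1/2,0,\dots)$ annihilates $(-1)^k$. A suitable tilt prevents this.

Put $\mathcal A_\xi=\{1-\xi,-1-\xi\}$. Call $\xi\in[-1/4,1/4]$ *resonant* if $h*a=0$ for some $a\in\mathcal A_\xi^{\mathbb Z}$. The next lemma is a uniform form of the classical theorem of Szegő and Helson that a finitely valued sequence with a spectral gap is periodic; see [3] and [6, Section 6.4]. We include a proof.

**Lemma 4.2 (Finitely many resonances).** *For a summable kernel of unit mass, only finitely many $\xi$ are resonant. None is resonant if $\sum_jh_j\zeta^j\ne0$ for $|\zeta|=1$.*

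*Proof.* Let $X=\{a\in\ell^\infty(\mathbb Z;\mathbb C):h*a=0\}$. Under the last hypothesis, Wiener's lemma gives $X=\{0\}$. So assume $X\ne\{0\}$. The shift $(Sa)_l=a_{l-1}$ is a surjective isometry of the Banach space $X$.

Let $\pi_N$ be the uniform probability vector on $\{0,\dots,N-1\}$. For $a\in X$ we have $\pi_N*a=(\pi_N-\pi_N*h)*a$, and
$$\|\pi_N-\pi_N*h\|_1\le2\sum_j|h_j|\min\{j/N,1\}\to0.$$
Thus $A_N=N^{-1}\sum_{j<N}S^j$ tends to zero in operator norm on $X$. For large $N$ the operator $\mathrm{Id}-A_N$ is invertible. It is the product of $\mathrm{Id}-S$ and a polynomial in $S$, so $\mathrm{Id}-S$ is invertible too.

The spectrum $\Sigma$ of $S$ is therefore a proper compact subset of the unit circle, and its complement is connected. Runge's theorem, applied to $1/\zeta$, gives a polynomial $Q$ with $|1-\zeta Q(\zeta)|<1$ on $\Sigma$. By the spectral mapping theorem and the spectral radius formula, some power of $\mathrm{Id}-SQ(S)$ has norm below $1/2$. Write this power as $\mathrm{Id}+c_1S+\dots+c_PS^P$.

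If $a\in X$ takes values in $\mathcal A_\xi$, then
$$\Big|a_l+\sum_{j=1}^Pc_ja_{l-j}\Big|<\frac58\qquad(l\in\mathbb Z).$$
The two possible values of $a_l$ differ by $2$, so the preceding $P$ terms determine $a_l$. Hence $a$ is eventually periodic, with period at most $2^P$. Its mean over a period is zero, because $A_Na\to0$ uniformly. Thus $\xi$ is an average of at most $2^P$ signs, and $P$ does not depend on $\xi$. $\square$

From now on, fix a nonresonant $\xi\in[-1/4,1/4]$ in (L) and (A), and put $\xi=0$ in (W).

**Lemma 4.3 (No stalling).** *In (L) and (A) there are $N_0\ge1$ and $\varepsilon\in(0,1]$ with the following property. If $\operatorname{dist}(G_l^x,\mathcal A_\xi)\le\varepsilon$ at $N_0$ consecutive indices, then $|d_l^x|\ge\varepsilon$ at one of them.*

*Proof.* Each map $a\mapsto(h*a)_l$ is continuous on the compact product space $\mathcal A_\xi^{\mathbb Z}$. The open sets $\{|(h*a)_l|>1/j\}$, for $l\in\mathbb Z$ and $j\ge1$, cover this space. A finite subcover and shift invariance give $N_1$ and $\varepsilon_1\in(0,1]$ such that every $a$ satisfies $|(h*a)_l|\ge\varepsilon_1$ somewhere in every interval of length $N_1$.

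Choose $N_2$ with $\sum_{j>N_2}|h_j|\le\varepsilon_1/20$. Put $N_0=N_1+N_2$ and $\varepsilon=\theta\varepsilon_1/(4\|h\|_1)$.

On the given interval, let $a_l$ be a point of $\mathcal A_\xi$ nearest to $G_l^x$, and extend $a$ arbitrarily within $\mathcal A_\xi^{\mathbb Z}$. At the last $N_1$ indices of the interval,
$$|m_l^x-(h*a)_l|\le\|h\|_1\varepsilon+5\cdot\frac{\varepsilon_1}{20}\le\frac{\varepsilon_1}2.$$
At one of them, therefore, $|d_l^x|\ge\theta|m_l^x|\ge\theta\varepsilon_1/2\ge\varepsilon$. $\square$

### 4.3 Oscillation produces repulsion

In the next estimate it is essential that $H$ does not depend on $b$.

**Proposition 4.4 (Repulsion).** *There are $\varepsilon\in(0,1/n]$, $\rho\in(0,1]$, and $H\ge1$ such that, for every $b\in(0,1]$, some $\sigma>0$ has the following property.*

*Let $I$ be a finite interval of indices on which any two steps differ by a factor of at most $2$. Suppose that $G_l^y\ge-\rho b$ for all $l\le\max I$. Call $l\in I$* loud *if $G_l^y\ge b$, and* quiet *otherwise. Suppose that every quiet $l$ satisfies*
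$$\|x_l\|\le\varepsilon\alpha_l/4,\qquad \|G_l^x-e_{i_l}+\xi\|\le\varepsilon. \tag{4.2}$$
*Then*
$$\sum_{l\in I}d_l^y\ge\sigma|I|-H. \tag{4.3}$$

*Proof.* In (L) and (A), take $\varepsilon$ and $N_0$ from Lemma 4.3, and put $N=N_0+1$. Any $N$ consecutive indices of $I$ include a loud one. Otherwise Lemma 4.3 would give consecutive quiet indices $l,l+1$ with
$$\varepsilon\alpha_l\le|x_{l+1}-x_l|\le\tfrac34\varepsilon\alpha_l.$$

*Family (L).* Take $\rho=1/(2N)$. Then
$$\sum_{l\in I}G_l^y\ge b\lfloor|I|/N\rfloor-\rho b|I|\ge\rho b|I|-1.$$
By (4.1), we may take $\sigma=\rho b$ and $H=1+6\sum_jj|h_j|$.

*Family (A).* Cut $I$ just before each loud index. The initial quiet piece contributes at least $-ND$. There are at least $\lfloor|I|/N\rfloor$ other pieces, and each has length at most $N$. On a piece starting at the loud index $l$,
$$m_{l+j}^y\ge(h_j-\rho)b.$$

If all $h_j$ are positive, take $\rho=\frac12\min_{j<N}h_j$. All terms of the piece are then positive, and the first is at least $\theta h_0b/2$.

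Otherwise $s_{l+j}^y\ge\theta^js_l^y$, and we take $\rho=h_0\theta^N/(4N)$. Then $m_l^y\ge h_0b/2$, so $s_l^y>0$. The piece contributes at least
$$\frac b{s_l^y}\Big(\frac{h_0}2-N\rho\theta^{-N}\Big)\ge\frac{\theta h_0b}4.$$
In either case, (4.3) holds with $\sigma=\theta h_0b/(4N)$ and $H=ND+1$.

*Family (W).* Take $\varepsilon=\theta/(6n)$ and $\rho=\theta/(384n^2)$. Consider a block $[a,a+3n)\subset I$. For $r\in[a+n,a+3n)$, let $W_r$ be the sum of $\lambda_{r,j}$ over those $j<n$ for which $r-j$ is loud. We claim that
$$\sum_{r=a+n}^{a+3n-1}W_r\ge\frac\theta{64n}. \tag{4.4}$$

If $[a+n,a+3n)$ contains $n$ consecutive loud indices, ending at $r$, then $W_r\ge\theta-\tau_n\ge\theta/2$, and (4.4) holds.

Otherwise there is a quiet $l\in[a+n,a+2n)$, and the next quiet index $l'$ satisfies $l'\le l+n$. For $r\in[l,l')$ and $j<n$, the index $r-j$ can be quiet only if it lies in $(l-n,l]$. This interval has $n$ elements, while the simplex has $n+1$ vertices. So we can choose $i$ different from $i_s$ for every quiet $s\in(l-n,l]$.

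By (4.2), those quiet inputs satisfy $-\langle e_i,G_s^x\rangle\ge1/n-\varepsilon\ge1/(2n)$. The other inputs satisfy $-\langle e_i,G_s^x\rangle\ge-3$, and their total weight in $d_r$ is at most $W_r+\tau_n$. Hence
$$-\langle e_i,d_r^x\rangle\ge\frac\theta{2n}-4(W_r+\tau_n)\ge\frac\theta{4n}-4W_r\qquad(l\le r<l').$$
Multiply by $\alpha_r$ and sum over $r$. Using (4.2) at $l$ and $l'$, we get
$$\frac{\theta\alpha_l}{8n}=\frac34\varepsilon\alpha_l\ge\langle e_i,x_{l'}-x_l\rangle\ge\frac{\theta\alpha_l}{4n}-8\alpha_l\sum_{r=l}^{l'-1}W_r.$$
This proves (4.4).

Finally, $d_r^y\ge-\rho b$ throughout $I$, and $d_r^y\ge bW_r-\rho b$ wherever $W_r$ is defined. Each full block therefore contributes at least $b\theta/(64n)-3n\rho b=3n\rho b$. Dividing $I$ into full blocks and a remainder gives
$$\sum_{l\in I}d_l^y\ge\rho b|I|-6n\rho b.$$
Thus we may take $\sigma=\rho b$ and $H=1$. $\square$

## 5 A receding barrier

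With the constants of Section 4, put
$$\kappa_0=\frac\varepsilon{16n(H+D+1)},\qquad M=\frac\varepsilon{8n\kappa},\qquad b=\frac{\kappa^2}8,\qquad \mu=\frac{\rho b}3. \tag{5.1}$$
For $\kappa\le\kappa_0$ we have $M\ge2(H+D+1)$ and $\mu\le\varepsilon/16\le1/(16n)$. In particular, (3.1) and (3.2) apply.

In this section, all runs use a facet oracle, a tilt in $U$, steps satisfying (2.2), and errors bounded by $\mu/2$. We first keep these runs away from the origin at the scale of the step, and then bound their distance at the same scale.

**Proposition 5.1 (Barrier).** *There is $Y>0$ such that $y_0\le-Y$ implies $y_k\le-M\alpha_k$ for all $k$.*

*Proof.* Say that an index $l$ is *in the layer* if $-2M\alpha_l<y_l\le-M\alpha_l$. We first check the hypotheses of Proposition 4.4.

Whenever $y_l<0$, (3.2) gives $G_l^y\ge-3\mu=-\rho b$. Now let $l$ be in the layer. If $\|x_l\|>\varepsilon\alpha_l/4$, then $t_l>\varepsilon/(8M)=n\kappa$. Lemma 3.1 and (3.2) then give $G_l^y\ge\kappa^2/4-3\mu\ge b$, so $l$ is loud. If $\|x_l\|\le\varepsilon\alpha_l/4$, then $t_l\le\varepsilon/4$, and (3.2) gives (4.2).

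Choose an integer $T$ with $\sigma T\ge H+D+1$, and put $\eta=1/(D(T+1)+2M)\le1/3$. Choose $k_0$ such that
$$|\alpha_l/\alpha_k-1|\le\eta\qquad(k_0\le k\le l\le k+T+1).$$
Any two steps in such a window differ by a factor of at most $2$. Define
$$Y=D\sum_{l<k_0}\alpha_l+2M\max_{l\le k_0}\alpha_l. \tag{5.2}$$

Call $k\ge k_0$ *safe* if $y_k\le-2M\alpha_k$ and $y_l\le-M\alpha_l$ for all $l\le k$. If $y_0\le-Y$, induction with the speed bound $D$ shows that $k_0$ is safe. It suffices to show that each safe index is followed by another.

Let $k$ be safe. Let $j$ be the least integer in $[1,T]$ such that $k+j$ is not in the layer, or $j=T+1$ if there is none. All iterates before time $k+j$ lie in the lower half-space, so their inputs are admissible. Proposition 4.4, applied to the possibly empty interval $\{k+1,\dots,k+j-1\}$, gives
$$\sum_{l=k}^{k+j-1}d_l^y\ge\sigma(j-1)-H-D.$$
Consequently
$$\begin{aligned}
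y_{k+j}&\le-2M\alpha_k+\alpha_k\big(H+D-\sigma(j-1)+\eta Dj\big)\\
&\le-2M\alpha_{k+j}+\alpha_k\big(H+D+1-\sigma(j-1)\big).
\end{aligned} \tag{5.3}$$
Since $\alpha_k\le2\alpha_{k+j}$ and $M\ge2(H+D+1)$, it follows that $y_{k+j}\le-M\alpha_{k+j}$.

If $j\le T$, then $k+j$ is not in the layer, so $y_{k+j}\le-2M\alpha_{k+j}$. If $j=T+1$, the same bound follows from (5.3) and the choice of $T$. In both cases $k+j$ is safe. $\square$

**Lemma 5.2 (Return to the step scale).** *Let $T\ge1$ be an integer and $R\ge1$. Suppose that*
$$\zeta_{k+T}\le\max\{\zeta_k,R\alpha_k\}-\alpha_k\qquad(k\ge k_1). \tag{5.4}$$
*Then $\zeta_k\le R\alpha_k$ from some index on. This index can be chosen uniformly over all sequences that satisfy (5.4) and are bounded above, term by term, by a fixed sequence.*

*Proof.* Increase $k_1$ so that $\alpha_{k+T}\ge(1-1/R)\alpha_k$ for $k\ge k_1$. If $\zeta_k\le R\alpha_k$, then $\zeta_{k+T}\le(R-1)\alpha_k\le R\alpha_{k+T}$. So the bound persists along a residue class modulo $T$ once it holds.

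Until it holds, each block lowers $\zeta$ by at least $\alpha_k$ while $\zeta$ remains positive. By (2.2), the steps have infinite sum along every residue class. This bounds the waiting time in terms of $\zeta_{k_1},\dots,\zeta_{k_1+T-1}$. $\square$

**Proposition 5.3 (Attraction).** *There are constants $R_x$ and $R_y$ such that every run with $y_0\le-Y$ eventually satisfies $\|x_k\|\le R_x\alpha_k$ and $|y_k|\le R_y\alpha_k$. The constant $R_x$ does not depend on $\kappa$. The first bound holds from an index common to all such runs with $\|x_0\|\le1$.*

*Proof.* By Proposition 5.1, every $y_k$ is negative and every input is admissible.

*The $x$-component.* Put $T=T(1/(4n))$, $E=2DT$, and $B=\max\{12nE,E^2\}$. Let $k$ be so large that $|\alpha_l/\alpha_k-1|\le1/E$ for $k\le l\le k+T$. Then $\|z_l-z_k\|\le E\alpha_k$ on this window.

If $\|x_k\|\le B\alpha_k$, then $\|x_{k+T}\|\le(B+E)\alpha_k$.

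Otherwise put $\omega=(x_k/\|x_k\|,0)$. By (2.4) and Lemma 3.1, $\|w_l^x\|\le2$ and $\langle w_l^x,x_l\rangle\ge\|x_l\|/n$. On the window, therefore,
$$\langle w_l^x,x_k\rangle\ge\frac{\|x_k\|}n-3E\alpha_k\ge\frac{3\|x_k\|}{4n}.$$
With (3.1), this gives $\langle\omega,G_l\rangle\ge1/(4n)$. Lemma 4.1 then yields $\langle\omega,z_k-z_{k+T}\rangle\ge\frac32\alpha_k$, and so
$$\|x_{k+T}\|^2\le\|x_k\|^2-3\alpha_k\|x_k\|+E^2\alpha_k^2\le(\|x_k\|-\alpha_k)^2.$$
Thus (5.4) holds for $\zeta_k=\|x_k\|$ with $R_x=B+E+1$. The uniformity follows from $\|x_k\|\le\|x_0\|+D\sum_{l<k}\alpha_l$.

*The $y$-component.* Put $T'=T(\mu/4)$, $E'=2DT'$, and $B'=E'+4R_x/\sqrt\mu$. Let $k$ be so large that $|\alpha_l/\alpha_k-1|\le1/E'$ and $\|x_l\|\le R_x\alpha_l$ for $k\le l\le k+T'$.

If $|y_k|\le B'\alpha_k$, then $|y_{k+T'}|\le(B'+E')\alpha_k$.

Otherwise $|y_l|\ge4R_x\alpha_k/\sqrt\mu$ on the window, so $t_l^2\le\mu/4$. Lemma 3.1 and (3.2) give $G_l^y\le-\mu/4$. Lemma 4.1 with $\omega=(0,-1)$ yields $y_{k+T'}\ge y_k+\alpha_k$. Since $y_{k+T'}<0$, we get $|y_{k+T'}|\le|y_k|-\alpha_k$. Apply Lemma 5.2 with $R_y=B'+E'+1$. $\square$

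## 6 Proof of the main theorem

*Proof of Theorem 2.2.* Take $\xi$ from Section 4.2 and the constants from (5.1). Propositions 5.1 and 5.3 give (2.6) with $K=R_x+R_y$.

Every $v\in U$ satisfies $\|v^x\|\le1/(2n)$ and $0<1+v^y<2\mu\le\kappa^2/4$. Proposition 3.2 therefore gives the remaining assertions. The comments after the theorem follow from Lemma 4.2 and (5.2), because $k_0$ depends on the steps only through their ratios. $\square$

*Proof of Corollary 2.3.* For part 1, use in (2.4) the least maximizing index and the least-norm element of $\partial q$. Outside the open lower half-space, use the least-norm Clarke subgradient. This selection is semialgebraic, hence Borel. The theorem applies to every noise path, and $U$ has positive measure.

For part 2, write $\alpha_k=a_kc_2(k+1)^{-\gamma}$ with $a_k\in[c_1/c_2,1]$. Replace $s_k^c$ by $s_k^c/a_k$, or $\lambda_{k,j}$ by $a_k\lambda_{k,j}$. The run then has steps $c_2(k+1)^{-\gamma}$ and belongs to the same family, with $\theta$ replaced by $\theta c_1/c_2$.

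For part 3, $x_{k+1}$ is the sum of $-\alpha_kh_0\nu_k^x$ and a quantity fixed before $\nu_k$ is drawn. Almost surely, then, $x_k\ne0$ for all $k$. On this event every Clarke choice satisfies (2.4). $\square$

## 7 Further consequences

The next two corollaries strengthen the example, and the final proposition shows where the memory bound stops. Their proofs are in Appendix A.

**Corollary 7.1 (Every finite error bound).** *Let $R>0$. Consider family (L), family (W), or a method in part 2 or 3 of Proposition 2.1. In part 2, assume $\beta_1^2<\beta_2$ and $\delta\le1$. For all large $C$, the conclusions of Theorem 2.2 hold, with new constants, for the objective $Cf$, tilts in $CU$, and errors $\|\nu_k\|\le R$.*

**Corollary 7.2 (Descent outside a narrow cone).** *For each $n$ and $a\in(0,1]$ there is a nonnegative coercive Lipschitz semialgebraic function $\widetilde F$ with the following property. Fix a family in that dimension and its parameters, and take $\kappa$ sufficiently small. Then, for $v\in U$,*
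$$\widetilde F_v(z)\le\widetilde F_v(0)-\|z\|\qquad\text{whenever }\|z\|\le\tfrac12\text{ and }p(x)+2ay\ge0.$$
*Nevertheless, (2.6) holds for all runs on $\widetilde F$ that satisfy the hypotheses of Theorem 2.2, with $\|x_0\|\le1$ and a larger $Y$. Condition (2.4) is imposed only where $p(x)+ay<0$.*

**Proposition 7.3 (Memory $n+1$ can escape).** *Let $\kappa\in(0,1]$ and $v=(0,v^y)$ with $v^y>-1$. Let the steps satisfy (2.2), with $\alpha_0=\dots=\alpha_n=1$. For every $Y$ there is an error-free run on $F^\kappa$ that starts with $y_0\le-Y$ and reaches $\{y\ge0\}$. It uses a facet oracle and convex combinations of the last $n+1$ inputs.*

## 8 Interpretation and related work

### 8.1 Why averaging does not help

To follow the valley through the origin, a method must make its transverse displacement negligible compared with its step size. A fixed kernel can reduce this displacement, but for nonresonant tilts it cannot remove it. Convex weights on $n$ subgradients cannot remove it either, since cancellation requires all $n+1$ vertices of the simplex. Any remaining oscillation, however small, is enough to stop the method when the slope $1+v^y$ is small. The tilt can therefore be adjusted to the method while $F$ stays fixed.

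### 8.2 Relation to prior work

The idea of confining $z_k/\alpha_k$ near a homogeneous singularity comes from [10, 11, 13]. For the plain method, Li [10] already allows adversarial bounded errors and proves the rate $\Theta(\alpha_k)$. The null-set argument in Corollary 2.3(3) follows [13], and the scaling in Corollary 7.1 follows [10, 13].

Up to a rotation, a tilt, the coefficients, and the cutoff, our planar $F$ has the form of the objective of Li and Hu [11]. They analyze a two-cycle of the plain method on it. The new ingredients here are the use of tilts near the edge of the subdifferential, the repulsion estimate, and the simplex construction. Theorem 2.2 contains the plain method in every dimension at least two. Even for that method, it replaces the bounded basins of these three examples by a half-space.

Oscillation-driven drift along a valley is known in other settings. Josz and Lai [7] use it to prove instability of nonstrict local minima under constant steps. Cohen et al. [4] model it for smooth objectives, including under adaptive methods. Maxima of linear forms that reveal one piece per query are a classical lower-bound device [12].

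Adam and sign methods can fail even on convex problems [8, 15], and so can limited-memory BFGS [1]. Those constructions exploit features of particular algorithms. Convergence results for Adam-type methods on nonsmooth problems, such as [17], concern stationarity and do not assert local minimality.

### 8.3 Scope

The error tolerance is small relative to the Lipschitz constant, and we have not optimized it. The errors must be bounded. For the plain method with Gaussian noise and power-law steps of exponent in $(1/2,1]$, Li and Hu [11] prove that a prescribed point that is not limiting-critical is avoided.

We make no claim for momentum parameters tending to one, full-matrix preconditioners, coordinatewise AdaGrad, or sign descent without momentum. Proposition 7.3 concerns only our objective. It leaves open whether another function on $\mathbb R^{n+1}$ traps all rules with memory $n+1$.

## 9 Conclusion

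Under bounded noise, the failure of generic convergence to local minimizers extends well beyond the memoryless subgradient method. One planar objective exhibits it throughout families (L) and (A). One objective in each dimension exhibits it for all convex weighting rules whose memory is smaller than the dimension.

## A Named methods and extensions

### A.1 Membership in the three families

*Proof of Proposition 2.1.* The kernels in part 1 have unit mass and finite first absolute moment. The two momentum kernels belong to (A) with $s_k^c=1$ and $\theta=1/3$.

For part 2, suppress the coordinate index. Adam [9] has $h_j=(1-\beta_1)\beta_1^j$ and
$$V_k=(1-\beta_2)\sum_{j=0}^k\beta_2^jG_{k-j}^2,\qquad s_k=(1-\beta_1^{k+1})\Big(\delta+\sqrt{V_k/(1-\beta_2^{k+1})}\Big).$$
Thus $s_k$ is comparable to $\delta+\sqrt{V_k}$, with constants depending only on $\beta_1,\beta_2$. Also $V_k\le9$. If $\delta>0$, then $s_k$ is bounded above and away from zero, which suffices.

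If $\beta_1^2<\beta_2$, then $V_{k+1}\ge\beta_2V_k$ with $\beta_2>0$, and Cauchy–Schwarz gives
$$m_k^2\le\frac{V_k}{(1-\beta_2)(1-\beta_1^2/\beta_2)}.$$
These bounds give one $\theta$ for all $\delta\in[0,1]$. They remain valid without bias correction, and with $V_k$ replaced by its running maximum. This covers RMSProp, where $\beta_1=0$, and AMSGrad.

In part 3, Signum and normalized momentum use the heavy-ball kernel, with $s_k^c=|m_k^c|$ and $s_k^c=\|m_k\|$, respectively. Lion uses $s_k^c=|m_k^c|$, with $h_0=1-\beta_1$ and $h_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$. All these kernels are strictly positive, and $\theta=1/3$ works.

In part 4, convex combinations of the last $n$ inputs allow $\tau_J=0$ for $J\ge n$. The variable-momentum recursion has total weight in $[1-\bar\beta,1]$ and allows $\tau_J=\bar\beta^J$. Finally, $n\bar\beta^n\to0$. $\square$

### A.2 Scaling

*Proof of Corollary 7.1.* Take $C\ge\max\{1,2R/\mu\}$ and divide all inputs by $C$. They become inputs for $f$, with tilt in $U$ and errors at most $\mu/2$.

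In (L) and (W), the same iterates form a run with steps $C\alpha_k$, which satisfy (2.2). For the methods in part 2, the steps are unchanged and $\delta$ becomes $\delta/C$, so the same $\theta$ applies. The methods in part 3 are unaffected by the division. Theorem 2.2 applies in each case. $\square$

### A.3 Lowering the objective outside a cone

*Proof of Corollary 7.2.* Put $\phi(z)=p(x)+ay$. This function is positive on the compact set $\{\|z\|=1,\ p(x)+2ay\ge0\}$. By homogeneity, there is $c>0$ such that $\phi(z)\ge c\|z\|$ whenever $p(x)+2ay\ge0$. Define
$$\widetilde F=F+\frac8c\big(1-\min\{\phi_+,1\}\big).$$
This function is Lipschitz and semialgebraic, and $\widetilde F\ge F$. The descent inequality holds because $F_v$ is $7$-Lipschitz and $\phi\le1$ on the ball of radius $1/2$.

Choose $\kappa$ so small that $aM>R_x$. This is possible because $R_x$ does not depend on $\kappa$. Consider runs on $F$ with $\|x_0\|\le1$ and $y_0\le-Y$. Propositions 5.1 and 5.3 give a common index $k_2$ such that
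$$\phi(z_k)\le(R_x-aM)\alpha_k<0\qquad(k\ge k_2).$$
For $k<k_2$ we have $\|z_k-z_0\|\le D\sum_{l<k_2}\alpha_l$. After increasing $Y$, all these runs therefore stay in the open cone $\{\phi<0\}$.

On this cone, $\widetilde F-F$ is constant. A run on $\widetilde F$, up to and including a first exit from the cone, would thus be an initial segment of a run on $F$. So there is no exit, and (2.6) follows. $\square$

### A.4 Escape with one more subgradient

*Proof of Proposition 7.3.* The vectors $e_0,\dots,e_{n-1}$ form a basis. Choose $x_0$ with $\|x_0\|<1/2$ and
$$\langle e_0,x_0\rangle>\dots>\langle e_{n-1},x_0\rangle>0.$$
Then $\langle e_n,x_0\rangle<0$. For $0\le j\le n$, the point $x_j=x_0-\sum_{i<j}e_i$ satisfies
$$\langle e_i,x_j\rangle=\langle e_i,x_0\rangle+j/n-(1+1/n)\mathbf 1_{i<j},$$
so its unique maximizing index is $j$.

Put $g=1+v^y>0$. Choose $y_0\le-Y$ so negative that $y_j=y_0+jg$ satisfies $p(x_j)<-\kappa y_j$ for $j\le n$. The first $n$ plain steps then visit these points, and $G_j=(e_j,-g)$ for $j\le n$. Moreover, $x_n=x_0+e_n$ lies in the interior of $\Delta$.

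Suppose at time $k\ge n$ that $G_l=(e_{l\bmod(n+1)},-g)$ for all $l\le k$, and that $x_k/\alpha_k\in\operatorname{int}\Delta$. Convex weights on the last $n+1$ inputs realize every direction in $\Delta\times\{-g\}$. Hence $y_{k+1}=y_k+g\alpha_k$, whatever the weights.

If $y_{k+1}<0$, choose the weights so that $x_{k+1}=s\,e_{(k+1)\bmod(n+1)}$, where $s>0$ is small enough that
$$(x_k-x_{k+1})/\alpha_k\in\Delta,\qquad s<\kappa|y_{k+1}|,\qquad x_{k+1}/\alpha_{k+1}\in\operatorname{int}\Delta.$$
The induction hypothesis then holds at time $k+1$. Since $\sum_k\alpha_k=\infty$, the run reaches $\{y\ge0\}$. $\square$
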